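\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\cJ}{\mathcal{J}}

\title{The Complexity of Partial AUC Optimization in a Range of\\ False Positive Rates with Non-smooth Models}
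\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partial AUC averages the true positive rate of a classifier over a range $[\alpha,\beta]$ of false positive rates. Yao, Lin and Yang (2022) formulated its maximization as the minimization of an average of ranked range losses, gave an algorithm for smooth models, and left non-smooth models such as ReLU networks open. We solve their problem for arbitrary Lipschitz losses and determine its oracle complexity up to an absolute constant. For $B$-Lipschitz losses, initial gap $\Delta$, $\beta\le 1/2$ and small $\epsilon$, finding a $(\delta,\epsilon)$-Goldstein stationary point takes
\[
\Theta\!\left(\frac{\beta}{(\beta-\alpha)^2}\cdot\frac{\Delta B^2}{\delta\epsilon^3}\cdot\log^2\frac{B}{\epsilon}\right)
\]
evaluations of individual losses in the worst case over dimensions and data sizes. Our algorithm allows ties, needs no density assumption, and differentiates only $O(\Delta B^2\delta^{-1}\epsilon^{-3})$ losses, whatever the range. The lower bound holds for all randomized algorithms, so both the quadratic dependence on the width of the range and the squared logarithm are intrinsic. It uses several rankings, as in per-query or multi-label partial AUC. For a single ranking, which covers binary classification and the sum of ranked range loss, we prove that the algorithm is optimal up to the squared logarithm whenever $\alpha\le\beta/2$.
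\end{abstract}

\section{Introduction}

A scoring model defines one classifier for each threshold, and its ROC curve records the true positive rate of each of these classifiers against its false positive rate (FPR). The area under this curve (AUC) treats all FPRs alike \citep{hanley1982}. A deployed diagnostic test, however, operates in a band of FPRs that is dictated by cost. The partial AUC (pAUC) keeps only the area above such a band $[\alpha,\beta]$ \citep{dodd2003}.

Training for the pAUC is difficult because a negative example matters only when its \emph{rank} among all negatives lies in the band, and the rank cannot be read from a mini-batch. \citet{yao2022} gave a scalable method that allows $\alpha>0$. They wrote the objective as a difference of two sums of top-ranked losses, smoothed each sum by its Moreau envelope, and found a nearly $\epsilon$-critical point in $\tilde O(\epsilon^{-6})$ iterations. Later methods for related formulations need $O(\epsilon^{-4})$ iterations \citep{hu2024}. These analyses require weakly convex losses, which excludes networks with ReLU activations. \citet{yao2022} name the extension to non-smooth models as the open problem of their paper. It has also been unknown how much the restriction to a range must cost in comparison with an ordinary average.

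In this paper, we answer both questions for the formulation of \citet{yao2022}, assuming only that each loss is Lipschitz continuous. The goal is a $(\delta,\epsilon)$-Goldstein stationary point, the standard goal for Lipschitz objectives. An ordinary average of such losses needs $\Theta(\delta^{-1}\epsilon^{-3})$ stochastic gradients \citep{cutkosky2023}. \emph{We show that the restriction to a range with $\beta\le1/2$ multiplies the number of loss evaluations by $\beta(\beta-\alpha)^{-2}\log^2(1/\epsilon)$, up to an absolute constant. We give an algorithm that attains this factor and prove that no randomized algorithm improves on it.}

Three consequences are worth noting. First, the position of the range matters: a range of width $\kappa$ costs a factor $1/\kappa$ when it starts at zero and a factor $1/\kappa^2$ when it lies in the interior of the ROC curve. Second, the squared logarithm, which enters our algorithm through multilevel Monte Carlo, cannot be removed by any other method, including methods that track thresholds or reduce variance. Third, the whole overhead can be paid in forward passes. The number of backward passes is of the same order as for an ordinary average.

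The formulation of \citet{yao2022} has one row of losses for each positive example, and each row is ranked separately. Our matching lower bound uses rows that are ranked differently, as happens when the pAUC is averaged over queries or labels. In binary classification all rows share one ranking, and the sum of ranked range (SoRR) loss of \citet{hu2020} has a single row. The algorithm applies unchanged to these two cases. For them we prove that it is optimal up to the squared logarithm when $\alpha\le\beta/2$, which includes the range $[0.05,0.5]$ used by \citet{yao2022}.

\section{Related Works}

Early methods for the pAUC include cutting planes for linear models \citep{narasimhan2017} and mini-batch methods \citep{kar2014}. For non-convex models, \citet{zhu2022} treat $\alpha=0$ and \citet{yao2022} treat a general range. \citet{hu2024} obtain the rate $O(\epsilon^{-4})$ for differences of weakly convex functions with unbiased stochastic subgradients. For non-smooth coupled compositional problems, which include the two-way pAUC, \citet{hu2023} and \citet{chen2025} obtain $O(\epsilon^{-6})$ and $O(\epsilon^{-5})$. All of these non-convex guarantees assume smooth or weakly convex losses.

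Finite-time guarantees for the stationarity notion of \citet{goldstein1977} begin with \citet{zhang2020}. \citet{cutkosky2023} attain the optimal stochastic rate by an online-to-non-convex conversion, and \citet{kornowski2026} shows that exact gradients do not improve this rate for zero-respecting methods. Our outer loop is the method of \citet{cutkosky2023}. Applied directly to our problem, it would rank an entire row in every iteration. Gradient-free methods for Lipschitz compositional problems \citep{liu2024} have costs that grow with the dimension.

Our gradient estimator has the randomized multilevel form of \citet{blanchet2015}, which builds on \citet{giles2008}. The closest earlier work is \citet{levy2020}, who apply this estimator to the conditional value at risk of convex losses, that is, to one row with $\alpha=0$. They bound the bias of the objective \emph{value} and the variance of the gradient, and prove optimality up to logarithms. A small error in value says nothing about Goldstein stationarity, so we control the bias of the \emph{gradient}. We do so through an $\ell_1$ bound on the mini-batch weights, which also lets us differentiate a single loss per iteration.

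The lower bound is the main technical contribution. Its outer structure is a chain in the style of \citet{carmon2020} and \citet{arjevani2023}. As in \citet{kornowski2026}, each link is a block of coordinates. The new part is the content of a link, where the descent direction is encoded in the position of the range at many scales at once. At each scale we use the classical device of two priors with equal means \citep{lepski1999}. Adaptive sampling from a population of coins, to which a link reduces, has been studied as an estimation problem by \citet{lee2021}; see also \citet{dewasurendra2026} on adaptivity in nested Monte Carlo. We use no result from these works.

\section{Preliminary}

Let $s_{ij}:\R^d\to\R$, for $i=1,\dots,N_+$ and $j=1,\dots,N_-$, be loss functions. We call $S_i(\vw)=(s_{ij}(\vw))_{j=1}^{N_-}$ the $i$th \emph{row}. Fix $0\le\alpha<\beta\le1$ such that $m=\alpha N_-$ and $n=\beta N_-$ are integers. Write $\phi_l(S)$ for the sum of the $l$ largest entries of $S$. We study
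\begin{equation}\label{eq:problem}
F^*=\inf_{\vw}\Big\{F(\vw):=\frac1{N_+}\sum_{i=1}^{N_+}\Phi(S_i(\vw))\Big\},\qquad \Phi(S):=\frac{\phi_n(S)-\phi_m(S)}{n-m}.
\end{equation}
This is the problem of \citet{yao2022} with the normalizer kept. Let $h_\vw$ be a scoring model and $\ell$ a non-increasing surrogate loss. The choice $s_{ij}(\vw)=\ell(h_\vw(\vx_i^+)-h_\vw(\vx_j^-))$ gives the pAUC loss for binary classification. If each positive example has its own list of negatives $\vx_{ij}^-$, we get the pAUC loss averaged over queries or labels. The case $N_+=1$ is the SoRR loss.

Throughout, $\|\cdot\|$ is the Euclidean norm, logarithms are natural, and
\[
\kappa:=\beta-\alpha,\qquad \Gamma:=\beta/\kappa^2 .
\]
Note that $\Gamma\ge1/\kappa$, and that $\Gamma\le2/\kappa$ when $\alpha\le\beta/2$. The function $\Phi$ is non-decreasing in each entry and satisfies
\begin{equation}\label{eq:equiv}
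\Phi(a\mathbf 1+bS)=a+b\,\Phi(S)\qquad\text{for }a\in\R,\ b\ge0 .
\end{equation}
In particular, $|\Phi(S)-\Phi(S')|\le\|S-S'\|_\infty$.

\section{Goldstein Stationary Point and Mini-batch Ranking}

Our only assumption is the following.

\begin{assumption}\label{ass}
(a) Each $s_{ij}$ is $B$-Lipschitz continuous. (b) $F(\mathbf 0)-F^*\le\Delta$.
\end{assumption}

Then $F$ is $B$-Lipschitz continuous. The functions $f^l(\vw)=\sum_i\phi_l(S_i(\vw))$ need not be weakly convex, so their Moreau envelopes need not be smooth. We therefore work with $F$ itself. Let $\partial F$ be its Clarke subdifferential.

\begin{definition}
Let $\partial_\delta F(\vw)=\operatorname{conv}\bigcup_{\|\vv-\vw\|\le\delta}\partial F(\vv)$, and let $\|\partial_\delta F(\vw)\|$ be the distance from $\mathbf 0$ to this set. A random point $\vw$ is a \emph{$(\delta,\epsilon)$-stationary point} of \eqref{eq:problem} if $\E\|\partial_\delta F(\vw)\|\le\epsilon$.
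\end{definition}

\begin{remark}[Comparison with critical points]
\citet{yao2022} approximate the condition $\mathbf 0\in\partial f^n(\vw)-\partial f^m(\vw)$. This is a different criterion, and it can hold where $F$ is steep. Take $h_w(x)=wx$, the logistic loss, one positive example at $2$, five negative examples at each of $\pm1$, $m=4$ and $n=6$. Then $\partial f^n(0)=\ell'(0)\cdot[8,16]$ and $\partial f^m(0)=\ell'(0)\cdot[4,12]$, so the constant model $w=0$ is exactly critical. Yet $F(w)=(\ell(w)+\ell(3w))/2$ is smooth and convex, $F'(0)=-1$, and every $w>0$ ranks the data perfectly. Goldstein stationarity with small $\delta$ and $\epsilon$ rejects $w=0$.
\end{remark}

A \emph{query} is a triple $(\vw,i,j)$. It returns $s_{ij}(\vw)$ and, when it exists, $\nabla s_{ij}(\vw)$. An algorithm knows $d$, $N_+$, $N_-$ and all parameters. It may be randomized, chooses its queries adaptively, and may revisit the same example at any number of points. Let $\mathcal Q$ be the smallest worst-case expected number of queries among algorithms that return a $(\delta,\epsilon)$-stationary point on every instance satisfying Assumption~\ref{ass}.

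Two lemmas underlie the algorithm. The first shows that ties are harmless almost everywhere. Given $\vw$ and $i$, we rank the indices $j$ by decreasing $s_{ij}(\vw)$, break ties by the index, and write $[j]$ for the index of rank $j$.

\begin{lemma}\label{lem:regular}
Under Assumption~\ref{ass}, almost every $\vw$ is \emph{regular}, meaning that $F$ and all $s_{ij}$ are differentiable at $\vw$ and
\[
\nabla F(\vw)=\frac1{N_+(n-m)}\sum_{i=1}^{N_+}\sum_{j=m+1}^n\nabla s_{i[j]}(\vw).
\]
\end{lemma}

Now fix $\vw$ and $i$, and let $\cJ$ consist of $b$ indices drawn uniformly with replacement. Sort $\cJ$ in the above order and give its $l$th element the weight
\[
\frac1{\kappa b}\,\mathrm{length}\big([l-1,l]\cap[\alpha b,\beta b]\big).
\]
Let $\vc(\cJ)\in\R^{N_-}$ record the total weight of each index. This is a probability vector, and it is computed from $b$ loss values. Let $\vc^*(\cJ)$ be the vector obtained by giving the weight $1/(\kappa b)$ to each element of $\cJ$ whose rank \emph{in the whole row} lies in $\{m+1,\dots,n\}$.

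\begin{lemma}\label{lem:weights}
For every row, $\big(\E\|\vc(\cJ)-\vc^*(\cJ)\|_1^2\big)^{1/2}\le2\sqrt{\Gamma/b}$.
\end{lemma}

The bound does not depend on the gaps between the losses, because the rank of a random index is uniform whatever the losses are. Both lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Algorithm for pAUC Optimization}

The weights $\vc^*(\cJ)$ would give an unbiased gradient but are not available. By Lemma~\ref{lem:weights}, the weights $\vc(\cJ)$ give a bias of at most $\epsilon$ once $b\ge4\Gamma B^2/\epsilon^2$. Algorithm~\ref{alg:grad} reaches this accuracy while drawing large batches only rarely. It then samples one index according to the resulting signed weights.

\begin{algorithm}[ht]
\caption{Ranked Range Gradient: $G=\mathrm{RRG}(\vw,L)$}\label{alg:grad}
\begin{algorithmic}[1]
\State Sample a row $i$ uniformly. Sample $\cJ$ of size $b_0=\lceil25\Gamma\rceil$ and set $\vc=\vc(\cJ)$.
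\For{$l=1$ {\bfseries to} $L$}
\State Sample $k\in\{1,2,\dots\}$ with probability $2^{-k}$.
\If{$k\le L$}
\State Sample $\cJ'$ and $\cJ''$, each of size $2^{k-1}b_0$, and let $\cJ$ be their concatenation.
\State $\vc\leftarrow\vc+\frac{2^k}{L}\big(\vc(\cJ)-\frac12\vc(\cJ')-\frac12\vc(\cJ'')\big)$
\EndIf
\EndFor
\State Sample $j$ with probability $|c_j|/\|\vc\|_1$.
\State {\bfseries Output:} $G=\|\vc\|_1\operatorname{sign}(c_j)\nabla s_{ij}(\vw)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:grad}
Suppose Assumption~\ref{ass} holds and $\vw$ is regular. Algorithm~\ref{alg:grad} uses one gradient and $(1+L^2)b_0$ loss values in expectation, and
\[
\|\E G-\nabla F(\vw)\|\le\tfrac25B\,2^{-L/2},\qquad \E\|G\|^2\le16B^2 .
\]
\end{proposition}

Algorithm~\ref{alg:main} feeds this estimator to the clipped momentum method of \citet{cutkosky2023}. A small perturbation makes each query point regular with probability one. No thresholds or dual variables are stored.

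\begin{algorithm}[ht]
\caption{Clipped Momentum Method for \eqref{eq:problem}}\label{alg:main}
\begin{algorithmic}[1]
\State {\bfseries Input:} integers $K,T,L$ and $D,\eta,r>0$. Set $\vw^{(0)}=\mathbf 0$.
\For{$k=0$ {\bfseries to} $K-1$}
\State Set $\vv_0=\vw^{(k)}$ and $\vd_0=\mathbf 0$.
\For{$t=0$ {\bfseries to} $T-1$}
\State Sample $\tau_t$ uniformly from $[0,1]$ and $\boldsymbol\omega_t$ uniformly from $\{\|\boldsymbol\omega\|\le r\}$.
\State $G_t=\mathrm{RRG}(\vv_t+\tau_t\vd_t+\boldsymbol\omega_t,\,L)$
\State $\vv_{t+1}=\vv_t+\vd_t$ and $\vd_{t+1}=\mathrm{Proj}_{\{\|\vd\|\le D\}}(\vd_t-\eta G_t)$
\EndFor
\State $\vw^{(k+1)}=\vv_T$
\EndFor
\State {\bfseries Output:} $\vw^{(\bar k)}$, where $\bar k$ is uniform on $\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass} holds and $\epsilon\le\min\{B,\Delta/\delta\}$. Set
\[
K=\Big\lceil\frac{16\Delta}{\delta\epsilon}\Big\rceil,\quad
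T=\Big\lceil\frac{256B^2}{\epsilon^2}\Big\rceil,\quad
L=\Big\lceil2\log_2\frac{4B}{\epsilon}\Big\rceil,\quad
D=\frac{\delta}{2T},\quad \eta=\frac{D}{4B\sqrt T},
\]
and $r=\min\{\delta/2,\Delta/B\}$. Then Algorithm~\ref{alg:main} returns a $(\delta,\epsilon)$-stationary point of \eqref{eq:problem}. It uses
\[
O\Big(\frac{\Delta B^2}{\delta\epsilon^3}\Big)\text{ gradients}\qquad\text{and}\qquad
O\Big(\Gamma\,\frac{\Delta B^2}{\delta\epsilon^3}\log^2\frac{2B}\epsilon\Big)\text{ loss values in expectation.}
\]
\end{theorem}

\begin{remark}[ReLU networks]
The proof uses Assumption~\ref{ass}(a) only on the ball of radius $(K+1)\delta$ around the initial point, and this radius does not depend on $B$. Theorem~\ref{thm:upper} therefore covers all locally Lipschitz losses, including those of deep ReLU networks, with $B$ taken on that ball.
\end{remark}

\section{Lower Bound for pAUC Optimization}\label{sec:lower}

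We now show that every factor in the total number of queries is necessary.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Suppose $0\le\alpha<\beta\le1/2$ are rational and
\begin{equation}\label{eq:regime}
\epsilon\le c\,\min\Big\{\frac{B}{\log\Gamma},\ \frac\Delta\delta,\ \frac{\delta B^2}{\Delta}\Big\}.
\end{equation}
For each of the following two classes of instances satisfying Assumption~\ref{ass}, any algorithm that returns a $(\delta,\epsilon)$-stationary point on the whole class makes at least the stated expected number of queries on some instance of the class.
\begin{itemize}
\item[(a)] For any integer $1\le L\le\frac1{10}\log(B/\epsilon)$, the instances with $N_+\le c^{-1}144^L\log(\Gamma B/\epsilon)$ require
\[
c\,\Gamma L^2\,\frac{\Delta B^2}{\delta\epsilon^3}\quad\text{queries.}
\]
\item[(b)] The instances with $N_+=1$ require
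\[
c\,\Big(\frac{\Delta B^2}{\kappa\,\delta\epsilon^3}+\frac{\Gamma B^2}{\epsilon^2}\Big)\quad\text{queries.}
\]
\end{itemize}
\end{theorem}

Condition \eqref{eq:regime} holds for all small $\epsilon$. Its last two terms also appear in the lower bound for a single Lipschitz function \citep{kornowski2026}. Taking the largest $L$ in (a) and combining with Theorem~\ref{thm:upper} gives our main result.

\begin{corollary}\label{cor:main}
Under the conditions of Theorem~\ref{thm:lower},
\[
\mathcal Q=\Theta\Big(\frac{\beta}{(\beta-\alpha)^2}\cdot\frac{\Delta B^2}{\delta\epsilon^3}\cdot\log^2\frac B\epsilon\Big),
\]
where the implied constants are absolute.
\end{corollary}

Taking $L=1$ shows that logarithmically many rows already force the factor $\Gamma$. For one row, part (b) matches Theorem~\ref{thm:upper} up to the squared logarithm if $\alpha\le\beta/2$, and for every range if $\Delta=\Theta(\delta\epsilon)$.

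\begin{remark}[The hard instances are pAUC problems]
The hard losses are bounded below, so after adding a constant we have $s_{ij}\ge1$. Let $\ell$ be the logistic loss, whose inverse is $2$-Lipschitz on $[1,\infty)$. Set $h_\vw(\vx_i^+)=0$ and $h_\vw(\vx_{ij}^-)=-\ell^{-1}(s_{ij}(\vw))$. These scores are Lipschitz, produce the losses $s_{ij}$, and carry the same information. Hence (b) is a lower bound for the binary pAUC loss, and (a) is a lower bound for the pAUC loss averaged over $N_+$ queries or labels.
\end{remark}

The proof first hides one descent direction and then links many independent copies. Fix $A\ge2$, which will be a constant multiple of $B/\epsilon$, and assume
\begin{equation}\label{eq:H}
H:=\lceil2^{20}\log(\Gamma A)\rceil\le A/1024 .
\end{equation}

\begin{definition}\label{def:block}
Let $p_1,\dots,p_M\in(0,1/H]$ sum to one, and let $Z=\{\vz\in\R^M:|z_a|\le\sqrt{p_a}\ \forall a\}$. A \emph{$q$-hard block} is a finitely supported random triple $(\vy,\xi,(\chi_{ij}))$, where $\vy$ is uniform on $\{\pm1\}^M$, $\xi\in\R$, and $(\chi_{ij})$ is an $N_+\times N_-$ array of affine functions on $\R^M$. With $\vu=(\sqrt{p_a}\,y_a)_{a=1}^M$, it must satisfy the following.
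\begin{itemize}
\item[(B1)] $\|\nabla\chi_{ij}\|\le A$, and $|\chi_{ij}|\le A$ on $Z$.
\item[(B2)] $\frac1{N_+}\sum_i\Phi\big((\chi_{ij}(\vz))_j\big)=-\langle\vu,\vz\rangle-\xi$ for all $\vz\in Z$, and $\Prob(|\xi|>1)\le2e^{-H/512}$.
\item[(B3)] Suppose a randomized procedure adaptively reads at most $q$ of the functions $\chi_{ij}$ and then lists at most $q$ points of $Z$. With probability at least $15/16$, every listed point has $\langle\vu,\vz\rangle<1/8$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:block}
Suppose $0\le\alpha<\beta\le1/2$ are rational and \eqref{eq:H} holds.
\begin{itemize}
\item[(a)] If $L\ge1$ is an integer with $144^L\le A$, there is a $\lfloor2^{-35}\Gamma A^2L^2\rfloor$-hard block with $N_+\le144^LH$.
\item[(b)] There is a $\lfloor2^{-19}A^2/\kappa\rfloor$-hard block with $N_+=1$.
\end{itemize}
\end{proposition}

\begin{proposition}\label{prop:chain}
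There is an absolute constant $C_1$ with the following property. Given a $q$-hard block with $1\le q\le\Gamma A^3$ and an integer $1\le T\le A^2$, there is a random instance of \eqref{eq:problem} with the same $N_+$ and $N_-$ such that:
\begin{itemize}
\item[(a)] the losses are $C_1A$-Lipschitz and bounded below, the objective $f$ has a $C_1$-Lipschitz gradient, and $f(\mathbf 0)-\inf f\le4T$;
\item[(b)] the output $\vx$ of any algorithm that makes at most $Tq/2$ queries satisfies $\|\nabla f(\vx)\|\ge1/30$ with probability at least $3/4$.
\end{itemize}
\end{proposition}

\begin{remark}[Challenges in proving Theorem~\ref{thm:lower}]
In Proposition~\ref{prop:block}(a), the functions that may appear in each row are known. Only the place where the range ends is hidden, and its $k$th digit encodes a coordinate of $\vu$. Each of the $L$ digit levels carries a share $1/L$ of $\|\vu\|^2$ and costs about $\Gamma A^2L$ reads on its own. To obtain $L^2$, we must show that these costs add up, although each read depends on all digits of its row and the algorithm chooses when to leave a row. We make the two hypotheses about a digit have the same mean. The weighted information from one read is then dominated by a geometric series over the levels, and Doob's inequality handles the adaptive stopping.
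\end{remark}

\section{Conclusion}

Optimizing the pAUC in a range of FPRs requires neither smoothness nor weak convexity. For Lipschitz losses, we determined the oracle complexity of the formulation of \citet{yao2022} up to an absolute constant when $\beta\le1/2$. One question remains for a single ranking. There our bounds differ by the squared logarithm and, for a narrow interior range with $\Delta\gg\delta\epsilon$, by a further factor of at most $\beta/(\beta-\alpha)$. We do not know whether a shared ranking can be exploited to save these factors.

\begin{thebibliography}{99}\small

\bibitem[Arjevani et~al.(2023)]{arjevani2023}
Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199, 2023.

\bibitem[Blanchet and Glynn(2015)]{blanchet2015}
J.~H. Blanchet and P.~W. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. In \emph{Winter Simulation Conference}, 2015.

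\bibitem[Carmon et~al.(2020)]{carmon2020}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.

\bibitem[Chen et~al.(2025)]{chen2025}
X.~Chen, B.~Wang, M.~Yang, Q.~Lin, and T.~Yang. Stochastic momentum methods for non-smooth non-convex finite-sum coupled compositional optimization. In \emph{NeurIPS}, 2025. arXiv:2506.02504.

\bibitem[Cutkosky et~al.(2023)]{cutkosky2023}
A.~Cutkosky, H.~Mehta, and F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In \emph{ICML}, 2023. arXiv:2302.03775.

\bibitem[Dewasurendra(2026)]{dewasurendra2026}
P.~Dewasurendra. When does adaptivity help nested Monte Carlo? Sharp rates for convex and Lipschitz functions. Preprint, 2026. doi:10.5281/zenodo.25687000.

\bibitem[Dodd and Pepe(2003)]{dodd2003}
L.~E. Dodd and M.~S. Pepe. Partial AUC estimation and regression. \emph{Biometrics}, 59, 2003.

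\bibitem[Evans and Gariepy(2015)]{evans2015}
L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, revised edition, 2015.

\bibitem[Giles(2008)]{giles2008}
M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56, 2008.

\bibitem[Goldstein(1977)]{goldstein1977}
A.~A. Goldstein. Optimization of Lipschitz continuous functions. \emph{Mathematical Programming}, 13, 1977.

\bibitem[Hanley and McNeil(1982)]{hanley1982}
J.~A. Hanley and B.~J. McNeil. The meaning and use of the area under a receiver operating characteristic (ROC) curve. \emph{Radiology}, 143, 1982.

\bibitem[Hu et~al.(2020)]{hu2020}
S.~Hu, Y.~Ying, X.~Wang, and S.~Lyu. Learning by minimizing the sum of ranked range. In \emph{NeurIPS}, 2020.

\bibitem[Hu et~al.(2023)]{hu2023}
Q.~Hu, D.~Zhu, and T.~Yang. Non-smooth weakly-convex finite-sum coupled compositional optimization. In \emph{NeurIPS}, 2023.

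\bibitem[Hu et~al.(2024)]{hu2024}
Q.~Hu, Q.~Qi, Z.~Lu, and T.~Yang. Single-loop stochastic algorithms for difference of max-structured weakly convex functions. In \emph{NeurIPS}, 2024. arXiv:2405.18577.

\bibitem[Kar et~al.(2014)]{kar2014}
P.~Kar, H.~Narasimhan, and P.~Jain. Online and stochastic gradient methods for non-decomposable loss functions. In \emph{NeurIPS}, 2014.

\bibitem[Kornowski(2026)]{kornowski2026}
G.~Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

\bibitem[Lee and Valiant(2021)]{lee2021}
J.~C.~H. Lee and P.~Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In \emph{SODA}, 2021.

\bibitem[Lepski et~al.(1999)]{lepski1999}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.

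\bibitem[Levy et~al.(2020)]{levy2020}
D.~Levy, Y.~Carmon, J.~C. Duchi, and A.~Sidford. Large-scale methods for distributionally robust optimization. In \emph{NeurIPS}, 2020. arXiv:2010.05893.

\bibitem[Liu et~al.(2024)]{liu2024}
Z.~Liu, L.~Luo, and B.~K.~H. Low. Gradient-free methods for nonconvex nonsmooth stochastic compositional optimization. In \emph{NeurIPS}, 2024.

\bibitem[Narasimhan and Agarwal(2017)]{narasimhan2017}
H.~Narasimhan and S.~Agarwal. Support vector algorithms for optimizing the partial area under the ROC curve. \emph{Neural Computation}, 29, 2017.

\bibitem[Yao et~al.(2022)]{yao2022}
Y.~Yao, Q.~Lin, and T.~Yang. Large-scale optimization of partial AUC in a range of false positive rates. In \emph{NeurIPS}, 2022. arXiv:2203.01505.

\bibitem[Zhang et~al.(2020)]{zhang2020}
J.~Zhang, H.~Lin, S.~Jegelka, A.~Jadbabaie, and S.~Sra. Complexity of finding stationary points of nonsmooth nonconvex functions. In \emph{ICML}, 2020. arXiv:2002.04130.

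\bibitem[Zhu et~al.(2022)]{zhu2022}
D.~Zhu, G.~Li, B.~Wang, X.~Wu, and T.~Yang. When AUC meets DRO: Optimizing partial AUC for deep learning with non-convex convergence guarantee. In \emph{ICML}, 2022. arXiv:2203.00176.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs of Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
A Lipschitz function is differentiable almost everywhere, and its gradient vanishes almost everywhere on its zero set \citep[Section~3.1]{evans2015}. Apply this to every $s_{ij}$ and every difference $s_{ij}-s_{ij'}$. For almost every $\vw$, all losses are then differentiable, and losses in the same row with equal values have equal gradients.

Fix such a $\vw$. For $\vv$ near $\vw$, the $j$th largest entry of $S_i(\vv)$ equals $s_{ij'}(\vv)$ for some $j'$ with $s_{ij'}(\vw)=s_{i[j]}(\vw)$. These finitely many functions have the same first-order expansion at $\vw$. So the $j$th largest entry is differentiable at $\vw$ with gradient $\nabla s_{i[j]}(\vw)$. Summing over $i$ and $j$ proves the claim.
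\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Let $X_\alpha$ and $X_\beta$ count the elements of $\cJ$ whose rank in the row is at most $m$ and at most $n$, respectively. They are binomial with parameters $(b,\alpha)$ and $(b,\beta)$. The counted elements come first when $\cJ$ is sorted. Hence $\vc^*$ gives the $l$th sorted element the weight $\mathrm{length}([l-1,l]\cap[X_\alpha,X_\beta])/(\kappa b)$. It follows that $\kappa b\,\|\vc(\cJ)-\vc^*(\cJ)\|_1$ is at most the length of the symmetric difference of $[\alpha b,\beta b]$ and $[X_\alpha,X_\beta]$, so
\[
\|\vc(\cJ)-\vc^*(\cJ)\|_1\le\frac{|X_\alpha-\alpha b|+|X_\beta-\beta b|}{\kappa b}.
\]
The root mean square of the right-hand side is at most $(\sqrt{\alpha b}+\sqrt{\beta b})/(\kappa b)\le2\sqrt{\Gamma/b}$.
\end{proof}

The next lemma converts a bound on mutual information into property (B3). It uses the notation of Definition~\ref{def:block}, and all random variables in it are finitely supported.

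\begin{lemma}\label{lem:decode}
For each $a$, let $W_a$ be independent of $y_a$ and determine all other coordinates of $\vy$. Suppose that the distinct values among $p_1,\dots,p_M$ sum to at most $1/H$, that $\log(q+1)\le2^{-18}H$, and that $\Pi$ satisfies
\[
\sum_ap_a\,I(y_a;\Pi\mid W_a)\le2^{-18}.
\]
Then a list of at most $q$ points of $Z$ determined by $\Pi$ contains a point with $\langle\vu,\vz\rangle\ge1/8$ with probability at most $1/32$.
\end{lemma}

\begin{proof}
Append $\mathbf 0$ to the list. Let $\hat\vz$ be a listed point maximizing $\langle\vu,\vz\rangle$, and let $J$ be its position. Then $\langle\vu,\hat\vz\rangle\ge0$ and $\hat\vz$ is a function of $(\Pi,J)$. By Pinsker's and Jensen's inequalities,
\[
\E\langle\vu,\hat\vz\rangle\le\sum_ap_a\,\E\big|\E[y_a\mid\Pi,J]\big|\le\Big(2\sum_ap_a\,I(y_a;\Pi,J)\Big)^{1/2}.
\]
Let $U$ be the set of indices at which $p_a$ takes a given value. Since the bits are independent,
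\[
\sum_{a\in U}I(y_a;\Pi,J)\le I(\vy_U;\Pi,J)\le I(\vy_U;\Pi)+\log(q+1)\le\sum_{a\in U}I(y_a;\Pi\mid W_a)+\log(q+1).
\]
The last step is the chain rule together with $I(y_a;\Pi\mid\vy_{U'})\le I(y_a;\Pi,W_a)=I(y_a;\Pi\mid W_a)$ for $a\notin U'$. Multiply by the common value of $p_a$ and sum over the sets $U$. This gives $\sum_ap_aI(y_a;\Pi,J)\le2^{-17}$, so $\E\langle\vu,\hat\vz\rangle\le2^{-8}$. Markov's inequality finishes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:grad}}

Each of the $L$ repetitions uses $\sum_{k\le L}2^{-k}2^kb_0=Lb_0$ values in expectation, which gives the cost. The entries of $\vc$ sum to one, so $\|\vc\|_1>0$.

Condition on $i$, and let $\bar\vc_k=\E\,\vc(\cJ)$ for a batch of size $2^kb_0$. Then $\E\,\vc=\bar\vc_0+\sum_{k=1}^L(\bar\vc_k-\bar\vc_{k-1})=\bar\vc_L$. The vector $\E\,\vc^*(\cJ)$ equals $1/(n-m)$ at the indices of ranks $m+1,\dots,n$ and zero elsewhere. By Lemma~\ref{lem:weights}, its $\ell_1$ distance from $\bar\vc_L$ is at most $\frac25\,2^{-L/2}$. Since $\E[G\mid i,\vc]=\sum_jc_j\nabla s_{ij}(\vw)$, averaging over $i$ and using the regularity of $\vw$ proves the bound on the bias.

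In line 6 we have $\vc^*(\cJ)=\frac12\vc^*(\cJ')+\frac12\vc^*(\cJ'')$ exactly. By Lemma~\ref{lem:weights}, given $k\le L$, the root mean square of $E_k:=\|\vc(\cJ)-\frac12\vc(\cJ')-\frac12\vc(\cJ'')\|_1$ is therefore at most
\[
(2+2\sqrt2)\sqrt{\Gamma/(2^kb_0)}\le2^{-k/2}.
\]
Let $Y=2^kE_k$ if $k\le L$ and $Y=0$ otherwise. Then $\E Y\le\sum_{k\ge1}2^{-k/2}<5/2$ and $\E Y^2\le\sum_{k\le L}2^k2^{-k}=L$. The mean $\bar Y$ of the $L$ independent copies satisfies $\E\bar Y^2\le(\E Y)^2+\E Y^2/L<9$. Since $\|G\|\le B\|\vc\|_1\le B(1+\bar Y)$, we get $\E\|G\|^2\le16B^2$. \qed

\section{Proof of Theorem~\ref{thm:upper}}

We follow \citet{cutkosky2023} and keep track of the bias. Let $\hat F(\vv)=\E F(\vv+\boldsymbol\omega)$, where $\boldsymbol\omega$ is uniform on the ball of radius $r$. Then $\hat F\ge F^*$ and $\hat F(\mathbf 0)\le F^*+\Delta+Br\le F^*+2\Delta$.

Fix an outer iteration $k$. Each query point is regular almost surely, so $\nabla_t:=\nabla F(\vv_t+\tau_t\vd_t+\boldsymbol\omega_t)$ is defined. By Proposition~\ref{prop:grad}, given the past and the query point, $G_t$ estimates $\nabla_t$ with bias at most $\epsilon/8$ and second moment at most $16B^2$. Integrating along the segment and using Fubini's theorem,
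\begin{equation}\label{eq:u1}
\E[\hat F(\vv_{t+1})-\hat F(\vv_t)]=\E\langle\nabla_t,\vd_t\rangle\le\E\langle G_t,\vd_t\rangle+D\epsilon/8 .
\end{equation}
For every $\vd$ with $\|\vd\|\le D$, the projection step gives
\[
\|\vd_{t+1}-\vd\|^2\le\|\vd_t-\vd\|^2-2\eta\langle G_t,\vd_t-\vd\rangle+\eta^2\|G_t\|^2 .
\]
Sum over $t$, take $\vd$ of norm $D$ opposite to $\sum_tG_t$, and take expectations:
\begin{equation}\label{eq:u2}
\E\sum_t\langle G_t,\vd_t\rangle\le-D\,\E\Big\|\sum_tG_t\Big\|+\frac{D^2}{2\eta}+8\eta B^2T=-D\,\E\Big\|\sum_tG_t\Big\|+4BD\sqrt T .
\end{equation}
Splitting $G_t-\nabla_t$ into a martingale difference and a bias gives
\begin{equation}\label{eq:u3}
\E\Big\|\sum_t(G_t-\nabla_t)\Big\|\le4B\sqrt T+T\epsilon/8 .
\end{equation}
All query points lie within $DT+r\le\delta$ of $\vw^{(k)}$, so $\frac1T\sum_t\nabla_t\in\partial_\delta F(\vw^{(k)})$. Combining \eqref{eq:u1}--\eqref{eq:u3} with $DT=\delta/2$ and $8B/\sqrt T\le\epsilon/2$,
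\[
\E[\hat F(\vw^{(k+1)})-\hat F(\vw^{(k)})]\le-\frac\delta2\Big(\E\|\partial_\delta F(\vw^{(k)})\|-\frac{3\epsilon}4\Big).
\]
Summing over $k$ yields $\E\|\partial_\delta F(\vw^{(\bar k)})\|\le3\epsilon/4+4\Delta/(\delta K)\le\epsilon$. There are $KT$ calls to Algorithm~\ref{alg:grad}, so the counts follow from Proposition~\ref{prop:grad}. \qed

\section{Proof of Proposition~\ref{prop:block}}\label{app:block}

In both constructions a row is a union of \emph{groups}. All entries of a group are the same affine function, and the \emph{mass} of a group is its size divided by $N_-$. All masses will be rational. We take $N_-\ge32q^2$ such that all possible group sizes, $m$ and $n$ are integers, and we shuffle each row by an independent uniform permutation.

We may assume that no entry is read twice. Given the hidden variables and the earlier reads, the group of the next entry read has a law within total variation distance $q/N_-$ of the masses of its row. At a total cost of $q^2/N_-\le1/32$ in probability, we may therefore assume that each read is a fresh draw from these masses. We may also fix the random seed of the procedure.

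In both parts $q+1\le\Gamma A^3$, so $\log(q+1)\le2^{-18}H$. Thus (B3) follows once the other hypotheses of Lemma~\ref{lem:decode} are verified for a transcript $\Pi$ that determines everything the procedure has read.

\subsection{Proof of part (b)}

Let $M=\lfloor A^2\rfloor\ge H$, $p_a=1/M$ and $\xi=0$. The single row has a group of mass $\alpha$ with the constant function $1$ and a group of mass $1-\beta$ with the constant function $-1$. For each $a$, it also has a group of mass $\kappa/M$ with the function $-\sqrt M\,y_az_a$. On $Z$ these last functions take values in $[-1,1]$, so they fill the range. Their mean is $-\langle\vu,\vz\rangle$. This proves (B1) and (B2).

Let $\Pi$ record the reads and let $W_a$ consist of the bits other than $y_a$. The sequence of groups drawn is independent of $\vy$, and $\Pi$ depends on $y_a$ only if group $a$ is drawn. Hence $I(y_a;\Pi\mid W_a)\le(q\kappa/M)\log2\le2^{-18}$, and (B3) follows. \qed

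\subsection{Proof of part (a)}

\paragraph{Step 1: bits and offsets.}
The coordinates are divided into $L$ levels. Level $k$ has $M_k=9^L16^{L-k}H$ coordinates, each with weight $p^{(k)}=1/(LM_k)$. The weights of all coordinates sum to one, and $\sum_kp^{(k)}\le1/H$. Put $\iota=12^{-L}\sqrt{L/H}$. For every $k$,
\begin{equation}\label{eq:iota}
4^{-k}/M_k=\iota\sqrt{p^{(k)}},\qquad 4^{-k}\sqrt{p^{(k)}}=\iota/L .
\end{equation}
From $144^L\le A$ and \eqref{eq:H} we get $A\iota\ge32$. Choose a rational $\theta\in[8\kappa/(A\iota),16\kappa/(A\iota)]$ and put $A_0=\kappa/(\theta\iota)$. Then $\theta\le\kappa/2$ and $1/\iota\le A_0\le A/8$.

There are $N_+=M_1\le144^LH$ rows. At level $k$, row $i$ is \emph{attached} to the $\lceil i/16^{k-1}\rceil$th coordinate of that level, which we call $a_k(i)$. Each coordinate of level $k$ is thus attached to a fraction $1/M_k$ of the rows. Write $\vz_{(i)}=(z_{a_k(i)})_{k=1}^L$.

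Let $\zeta_{ik}$ be independent uniform signs, independent of $\vy$. Define the digits and the \emph{offset} of row $i$ by
\[
\nu_{ik}=\frac{1+y_{a_k(i)}}2\,\zeta_{ik}\in\{-1,0,1\},\qquad e_i=\frac12+\sum_{k=1}^L4^{-k}\nu_{ik}\in\Big[\frac16,\frac56\Big].
\]
If two digit strings first differ at level $k$, their offsets differ by at least $4^{-k}/3$. So there are $R=3^L$ distinct possible offsets $e^1<\dots<e^R$. For an offset $e$ with digits $\nu_k$, define
\[
\gamma(e)=\big(4^{-k}(2|\nu_k|-1)\big)_{k=1}^L,\qquad\text{so that}\qquad\gamma(e_i)=\big(4^{-k}y_{a_k(i)}\big)_{k=1}^L .
\]
Put $e^0=0$, $\gamma(0)=\mathbf 0$, $\vv_0=\vv_{R+1}=\mathbf 0$, and
\[
\vv_l=\frac{\gamma(e^l)-\gamma(e^{l-1})}{e^l-e^{l-1}}\qquad(1\le l\le R).
\]
If two digit strings first differ at level $k$, their values of $\gamma$ differ by at most $\frac83 4^{-k}$ in $\ell_1$. Also $\|\gamma(e^1)\|_1\le1/3$ and $e^1\ge1/6$. Hence $\|\vv_l\|_1\le8$ for all $l$.

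\paragraph{Step 2: the rows.}
Let $\rho=16\sqrt{p^{(L)}}$, so that $R\rho\le16/\sqrt H$ and $(R+1)\rho\le1$. Define $\psi(e^r)=\sum_{l=1}^r(e^l-e^{l-1})\,l\rho$, which is $R\rho$-Lipschitz on the offsets and takes values in $[0,1]$. Put
\[
\xi_0=\frac1{\iota N_+}\sum_i\psi(e_i)\in[0,A_0],\qquad \xi=\xi_0-\E\xi_0 .
\]
Row $i$ has groups $l=0,\dots,R+1$. Group $l$ carries the function
\begin{equation}\label{eq:group}
\vz\mapsto\E\xi_0-A_0\big(l\rho+\langle\vv_l,\vz_{(i)}\rangle\big).
\end{equation}
Group $0$ has mass $\beta-\theta e_i$, group $l\in\{1,\dots,R\}$ has mass $\theta(e^l-e^{l-1})$, and group $R+1$ has the remaining mass $1-\beta-\theta(e^R-e_i)>0$. The functions \eqref{eq:group} are deterministic. Only the masses of the first and last groups are random.

On $Z$ we have $|\langle\vv_l,\vz_{(i)}\rangle|\le8\sqrt{p^{(L)}}=\rho/2$. So $l\rho+\langle\vv_l,\vz_{(i)}\rangle$ is non-decreasing in $l$ and lies in $[0,1]$. The functions \eqref{eq:group} are therefore bounded by $A_0$ on $Z$, and their gradients are bounded by $8A_0\le A$. This proves (B1).

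Suppose $e_i=e^r$. Group $0$ has mass at least $\alpha$, and groups $0,\dots,r$ have total mass exactly $\beta$. The range therefore consists of a part of group $0$ and all of groups $1,\dots,r$. The sum over these groups telescopes, and $A_0\theta/\kappa=1/\iota$, so
\[
\Phi\big((\chi_{ij}(\vz))_j\big)=\E\xi_0-\frac1\iota\big(\psi(e_i)+\langle\gamma(e_i),\vz_{(i)}\rangle\big).
\]
By \eqref{eq:iota},
\[
\frac1{N_+}\sum_i\langle\gamma(e_i),\vz_{(i)}\rangle=\sum_k\frac{4^{-k}}{M_k}\sum_{a\text{ in level }k}y_az_a=\iota\langle\vu,\vz\rangle .
\]
This proves the identity in (B2).

For a coordinate $a$ of level $k$, let $V_a$ consist of $y_a$ and the signs $\zeta_{ik}$ of the rows attached to $a$. The $V_a$ are independent. Changing $V_a$ moves a fraction $1/M_k$ of the offsets by at most $2\cdot4^{-k}$. By \eqref{eq:iota}, it moves $\xi_0$ by at most $2R\rho\sqrt{p_a}$. The squares of these bounds sum to at most $1024/H$. McDiarmid's inequality gives $\Prob(|\xi|>1)\le2e^{-H/512}$, which completes (B2).

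\paragraph{Step 3: reduction to coins.}
Groups $1,\dots,R$ have known masses. A draw from row $i$ can therefore be simulated with private randomness and at most one toss of a coin with heads probability
\[
\pi_i=\frac{\beta-\theta e_i}{1-\theta e^R}=\bar\pi-\sum_k\theta_k\nu_{ik},\qquad \theta_k:=\frac{\theta\,4^{-k}}{1-\theta e^R}\le2\theta\,4^{-k},
\]
where $\bar\pi$ is deterministic. Since $\theta\le\beta/2\le1/4$, all possible values of $\pi_i$ lie in the interval $[\beta/2,\min\{2\beta,2/3\}]$. On this interval,
\begin{equation}\label{eq:var}
\beta/6\le\pi(1-\pi)\le2\beta .
\end{equation}
After fixing the private randomness, we have a deterministic adaptive procedure that tosses coin $i$ a total of $q_i$ times, with $\sum_iq_i\le q$.

Put $\tau_k=\beta/\theta_k^2$, so $\tau_{k+1}=16\tau_k$. By \eqref{eq:iota}, the ratio $\varpi:=p^{(k)}/\tau_k$ does not depend on $k$, and
\begin{equation}\label{eq:varpi}
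\varpi\le\frac{4\theta^2\iota^2}{\beta L^2}\le\frac{1024}{\Gamma A^2L^2}.
\end{equation}
Let $\Pi$ be the sequence of tosses, enlarged as follows: as soon as coin $i$ has been tossed at least $\tau_k$ times, the bit $y_{a_k(i)}$ is \emph{disclosed} and appended to $\Pi$. Let $W_a=(V_{a'})_{a'\ne a}$. We claim that
\begin{equation}\label{eq:info}
\sum_ap_a\,I(y_a;\Pi\mid W_a)\le90\,\varpi q .
\end{equation}
By \eqref{eq:varpi} and the choice of $q$, the right-hand side is at most $2^{-18}$. So the claim and Lemma~\ref{lem:decode} prove (B3).

\paragraph{Step 4: proof of \eqref{eq:info}.}
Expand each $I(y_a;\Pi\mid W_a)$ by the chain rule into contributions of disclosures and of tosses.

Let $a$ be in level $k$. Given $W_a$, only the first disclosure of $y_a$ itself is informative, and it contributes at most $\log2<1$. It occurs only if $q_i\ge\tau_k$ for some row $i$ attached to $a$. The weighted contribution of all disclosures is therefore at most
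\begin{equation}\label{eq:disc}
\sum_i\sum_kp^{(k)}\Prob(q_i\ge\tau_k)=\varpi\sum_i\E\sum_{k:\tau_k\le q_i}\tau_k\le\frac{16}{15}\varpi q .
\end{equation}

Now consider a toss of coin $i$ that follows $l$ earlier tosses of this coin, of which $X$ were heads. Put $S_{i,l}=X-l\pi_i$. The toss contributes to the term of $a$ only if $a=a_k(i)$ for some $k$ and $y_a$ is undisclosed. In that case $l<\tau_k$.

Fix such a $k$. The number $\pi^0=\pi_i+\theta_k\nu_{ik}$ is determined by $W_a$. If $y_a=-1$, the heads probability is $\pi^0$. If $y_a=1$, it is $\pi^0\pm\theta_k$ with equal prior probabilities. The likelihood of the past is a product over the coins, so given $y_a=1$, $W_a$ and the past, the signs of the rows attached to $a$ remain independent. The conditional heads probability is then $\pi^0+\theta_k\tanh(\Lambda/2)$, where $\Lambda$ is the log-likelihood ratio of the $l$ earlier tosses under $\pi^0+\theta_k$ and $\pi^0-\theta_k$. The true value $\pi_i$ lies between these two numbers under either value of $y_a$. Thus \eqref{eq:var} gives the pathwise bound
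\[
|\Lambda|=\Big|\int_{\pi^0-\theta_k}^{\pi^0+\theta_k}\frac{X-l\pi}{\pi(1-\pi)}\,d\pi\Big|\le\frac{12\theta_k}\beta\big(|S_{i,l}|+2l\theta_k\big).
\]
The Kullback--Leibler divergence from a Bernoulli law with mean $\pi$ to one with mean $\pi'$ is at most $(\pi-\pi')^2/(\pi'(1-\pi'))$. Apply this with $\pi'$ equal to the heads probability given only $W_a$ and the past. Using \eqref{eq:var} and $\tanh^2x\le|x|$, the conditional information of the toss about $y_a$ is at most
\[
\frac{\theta_k^2\tanh^2(\Lambda/2)/4}{\beta/6}\le\frac9{\tau_k}\Big(\frac{|S_{i,l}|}{\sqrt{\beta\tau_k}}+\frac{2l}{\tau_k}\Big).
\]
This is zero for $l=0$. For $l\ge1$, multiply by $p^{(k)}=\varpi\tau_k$ and sum over the levels with $\tau_k>l$. Both series are geometric, with $\sum\tau_k^{-1/2}\le\frac43l^{-1/2}$ and $\sum l/\tau_k\le\frac{16}{15}$. The weighted contribution of the toss to \emph{all} levels together is therefore at most
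\[
\varpi\Big(\frac{12|S_{i,l}|}{\sqrt{\beta l}}+20\Big).
\]
Let $S_i^*=\max_{l\le q_i}|S_{i,l}|$. Summing over $l<q_i$, the tosses of coin $i$ contribute at most
\[
\varpi\,\E\big[24\,S_i^*\sqrt{q_i/\beta}+20\,q_i\big].
\]
Given all hidden variables, the centered number of heads of coin $i$ is a martingale in the steps of the procedure. By Doob's inequality and \eqref{eq:var}, $\E(S_i^*)^2\le4\,\E S_{i,q_i}^2\le8\beta\,\E q_i$. The Cauchy--Schwarz inequality gives $\E[S_i^*\sqrt{q_i/\beta}]\le\sqrt8\,\E q_i$. All tosses thus contribute at most $(24\sqrt8+20)\varpi q\le88\,\varpi q$. Adding \eqref{eq:disc} proves \eqref{eq:info}. \qed

\section{Proof of Proposition~\ref{prop:chain}}

\paragraph{Step 1: construction.}
Take $T$ independent copies $(\vy^t,\xi_t,(\chi^t_{ij}))$ of the block, with vectors $\vu^t$. Let $\hat\xi_t$ be $\xi_t$ clipped to $[-1,1]$. The variable is $\vx=(\vx^1,\dots,\vx^T)\in(\R^M)^T$. Define
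\[
z^t_a=\frac{\sqrt{p_a}\,x^t_a}{\sqrt{p_a+(x_a^t)^2}},\qquad r_t=\langle\vu^t,\vz^t\rangle,\qquad r_0=1,\qquad
P(\vx)=\frac14\sum_{t,a}\Big(\sqrt{p_a}\sqrt{p_a+(x^t_a)^2}-p_a\Big).
\]
The map $\vx^t\mapsto\vz^t$ is $1$-Lipschitz with values in $Z$, $|r_t|\le1$, and $\partial P/\partial x^t_a=z^t_a/4$.

Fix a smooth non-decreasing function $\Psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put
\begin{align*}
f(\vx)&=P(\vx)-\sum_{t=1}^T\Psi(r_{t-1})\,(2+r_t+\hat\xi_t),\\
g_t(\vx)&=\Psi(r_{t-1})\Big(1-\max_{t\le\tau\le T}\Psi(2r_\tau)\Big),\\
s_{ij}(\vx)&=f(\vx)+\sum_{t=1}^Tg_t(\vx)\big(\chi^t_{ij}(\vz^t)+r_t+\xi_t\big).
\end{align*}
If $g_t(\vx)>0$, then $r_{t-1}>1/4$ and $r_\tau<1/4$ for all $\tau\ge t$. So at each point at most one $g_t$ is non-zero. By \eqref{eq:equiv} and (B2), the objective \eqref{eq:problem} of these losses is exactly $f$.

\paragraph{Step 2: proof of (a).}
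We have $f(\mathbf 0)\le0$ and $f\ge-4T$. Each $r_t$ depends only on $\vx^t$. Its gradient has norm at most one, and its Hessian is diagonal with entries bounded by $\sup_v3|v|(1+v^2)^{-5/2}<1$. As a function of $(r_1,\dots,r_T)$, the sum in $f$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries, where the bounds are absolute. Also $\|\nabla P\|\le\sqrt T/4$ and $\|\nabla^2P\|\le1/4$. Hence $\|\nabla^2f\|=O(1)$ and $\|\nabla f\|=O(\sqrt T)=O(A)$.

By (B1) and (B2), $|r_t+\xi_t|\le A$. So $\chi^t_{ij}(\vz^t)+r_t+\xi_t$ is bounded by $2A$ and is $2A$-Lipschitz. Each $g_t$ takes values in $[0,1]$ and is $O(1)$-Lipschitz, so each term of the sum in $s_{ij}$ is $O(A)$-Lipschitz. When we compare two points, at most two terms are non-zero. Therefore $s_{ij}$ is $O(A)$-Lipschitz, and $s_{ij}\ge-4T-2A$.

\paragraph{Step 3: if $r_t(\vx)<1/2$ for some $t$, then $\|\nabla f(\vx)\|\ge1/30$.}
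Take the smallest such $t$, so $\Psi(r_{t-1})=1$. Let $\lambda=1+\Psi'(r_t)(2+r_{t+1}+\hat\xi_{t+1})\ge1$, with $\lambda=1$ if $t=T$. Put $\sigma_a=y^t_az^t_a/\sqrt{p_a}\in(-1,1)$. Then $r_t=\sum_ap_a\sigma_a$ and
\[
\frac{\partial f}{\partial x^t_a}=-\sqrt{p_a}\,y^t_a\Big(\lambda(1-\sigma_a^2)^{3/2}-\frac{\sigma_a}4\Big).
\]
If $|\sigma_a|\le3/4$, the bracket is at least $(7/16)^{3/2}-3/16>1/10$. If $\sigma_a<-3/4$, it is at least $3/16$. Let $\bar p$ be the total weight of the coordinates with $\sigma_a\le3/4$. From $1/2>r_t\ge-\bar p+\frac34(1-\bar p)$ we get $\bar p>1/7$. Hence $\|\nabla f(\vx)\|\ge1/(10\sqrt7)>1/30$.

\paragraph{Step 4: what a query reveals.}
For $1\le t\le T+1$ define
\begin{align*}
s^{t}_{ij}(\vx)={}&P(\vx)-\sum_{\tau<t}\Psi(r_{\tau-1})(2+r_\tau+\hat\xi_\tau)+\Psi(r_{t-1})\big(\chi^t_{ij}(\vz^t)-2\big)\\
&+\sum_{\tau<t}\Psi(r_{\tau-1})\Big(1-\max_{\tau\le\tau'<t}\Psi(2r_{\tau'})\Big)\big(\chi^\tau_{ij}(\vz^\tau)+r_\tau+\xi_\tau\big),
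\end{align*}
where the term containing $\chi^t_{ij}$ is omitted if $t=T+1$. This function is determined by blocks $1,\dots,t-1$ and the single function $\chi^t_{ij}$.

Suppose all $|\xi_\tau|\le1$. Then $s_{ij}=s^t_{ij}$ on the open set where $r_\tau<1/8$ for all $\tau\ge t$. Indeed, on this set $\Psi(2r_\tau)=\Psi(r_\tau)=0$ for $\tau\ge t$. So the terms with index larger than $t$ vanish, $g_t=\Psi(r_{t-1})$, and the two occurrences of $r_t+\xi_t$ cancel.

\paragraph{Step 5: proof of (b).}
Fix the random seed of the algorithm and consider the following \emph{ideal run}. A counter $t$ starts at $1$. Whenever the algorithm presents a point $\vx$, as a query or as its output, we increase $t$ repeatedly as long as $t\le T$ and $r_t(\vx)\ge1/8$. A query is then answered using $s^t_{ij}$ in place of $s_{ij}$.

By Step 4, the ideal and the real run coincide unless some $|\xi_\tau|>1$, or some presented point has $r_\tau\ge1/8$ for an index $\tau$ larger than the updated counter. Fix $\tau$ and the position of a presented point in the ideal run. The event that the updated counter is smaller than $\tau$, and on this event the point itself, are determined by blocks $1,\dots,\tau-1$. They are thus independent of $\vy^\tau$. For fixed $\vz\in Z$ we have $\sum_ap_az_a^2\le1/H$, so Hoeffding's inequality gives $\Prob(\langle\vu^\tau,\vz\rangle\ge1/8)\le e^{-H/128}$. By a union bound and the definition of $H$, the two runs differ with probability at most
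\[
2Te^{-H/512}+(Tq/2+1)\,Te^{-H/128}\le4\Gamma A^7e^{-H/512}\le1/8 .
\]

Call $t$ \emph{short} if, in the ideal run, the counter moves from $t$ to $t+1$ after fewer than $q$ queries have been answered with counter value $t$. Condition on blocks $1,\dots,t-1$. They determine whether the counter reaches $t$, and the run up to that moment. From then on, each answer is computed by reading one function $\chi^t_{ij}$. Simulate the run as if the counter stayed at $t$, and list $\vz^t$ for the first $q$ points tested against $\vu^t$. This is a procedure of the kind described in (B3), and if $t$ is short, its list contains a point with $\langle\vu^t,\vz^t\rangle\ge1/8$. Hence $\Prob(t\text{ is short})\le1/16$.

If the counter ends at $T+1$ after at most $Tq/2$ queries, then at least $T/2$ indices are short. By Markov's inequality this has probability at most $1/8$. So with probability at least $3/4$, the two runs coincide and the counter ends at some $t\le T$. In that case the output has $r_t<1/8$, and Step 3 applies. \qed

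\section{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part (a) and the first term of part (b).}
Let $C_1$ be the constant of Proposition~\ref{prop:chain}, and put
\[
\mu=180\epsilon,\qquad \lambda=60C_1\delta,\qquad A=\frac{B}{C_1\mu},\qquad T=\Big\lfloor\frac{\Delta}{4\mu\lambda}\Big\rfloor .
\]
Note that $\Gamma\ge2$. If $c$ is small enough, \eqref{eq:regime} implies \eqref{eq:H} and $1\le T\le A^2$. It also gives $144^L\le(B/\epsilon)^{1/2}\le A$ for $L\le\frac1{10}\log(B/\epsilon)$. Take either block of Proposition~\ref{prop:block}. Since \eqref{eq:H} forces $A\ge2^{30}$, its parameter satisfies $1\le q\le\Gamma A^3$.

Apply Proposition~\ref{prop:chain} and use the rescaled losses $\vw\mapsto\mu\lambda\,s_{ij}(\vw/\lambda)$. They satisfy Assumption~\ref{ass}. The objective is $F(\vw)=\mu\lambda f(\vw/\lambda)$, and its gradient is $(3\epsilon/\delta)$-Lipschitz. If $\|\nabla f(\vw/\lambda)\|\ge1/30$, then $\|\nabla F(\vw)\|\ge6\epsilon$, and hence $\|\partial_\delta F(\vw)\|\ge3\epsilon$.

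Suppose an algorithm makes at most $Tq/8$ queries in expectation on every instance of the class. It makes more than $Tq/2$ queries with probability at most $1/4$. Apply Proposition~\ref{prop:chain}(b) to the algorithm stopped after $\lfloor Tq/2\rfloor$ queries. With probability at least $1/2$, the output of the original algorithm then has $\|\partial_\delta F\|\ge3\epsilon$. So on some instance the output is not a $(\delta,\epsilon)$-stationary point. This proves the lower bound $Tq/8$. It is of order $\Gamma L^2\Delta B^2/(\delta\epsilon^3)$ for the first block and of order $\Delta B^2/(\kappa\delta\epsilon^3)$ for the second.

\paragraph{The second term of part (b).}
Let $d=N_+=1$, let $y$ be a uniform sign, and choose a rational $\theta\in[16\epsilon/B,32\epsilon/B]$. By \eqref{eq:regime}, $\theta\le1/4$. Let $\bar w$ denote $w$ clipped to $[-2\delta,2\delta]$. The row consists of the two $B$-Lipschitz functions
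\[
\theta B\max\{|w|,2\delta\}\pm\frac B2(2\delta-\bar w)
\]
in random order, and the plus sign has mass $\pi_y=\alpha+\kappa(\frac12+y\theta)\in[\beta/4,1/2]$. Up to an additive constant,
\[
F(w)=\theta B\big(\max\{|w|,2\delta\}-y\bar w\big)=\theta B\,|w-2\delta y| .
\]
Thus $F(0)-F^*\le64\delta\epsilon\le\Delta$, and $\|\partial_\delta F(w)\|\ge16\epsilon$ whenever $yw\le0$.

As in Appendix~\ref{app:block}, for large $N_-$ the entries read are arbitrarily close in total variation to independent tosses with heads probability $\pi_y$. The Kullback--Leibler divergence between the two laws of a toss is at most $(2\kappa\theta)^2/(\beta/8)=32\theta^2/\Gamma$. Let $Q=\Gamma/(1024\theta^2)$. By Pinsker's inequality, the two laws of at most $Q$ tosses are within total variation distance $1/8$. For large $N_-$, the two laws of the transcript are then within $1/4$. So an algorithm that makes at most $Q$ queries outputs a point with $yw\le0$ with probability at least $3/8$.

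An algorithm that makes at most $Q/4$ queries in expectation therefore does so with probability at least $1/8$, which gives $\E\|\partial_\delta F(w)\|\ge2\epsilon$. Hence $\Omega(\Gamma B^2/\epsilon^2)$ queries are necessary. The larger of the two bounds for $N_+=1$ is at least half of their sum, which proves (b). \qed

\end{document}
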